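# Beating 1 − 1/e on a Noisy Surface of Answers

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing $k$ diverse, high-value representatives from a surface of answers ($k$-DHR) is a monotone submodular maximization problem. The greedy algorithm solves it within a factor $\alpha=1-1/e$. We show that this factor improves once the values of the answers carry a little noise. Our results cover every objective given by a submodular norm, including $k$-DHR with any fixed kernel and the Lovász extension of any monotone submodular function.

Each value is multiplied by an independent random factor whose logarithm has a density decaying no faster than an exponential of scale $\sigma$. We bound the expected ratio to the optimum of the perturbed instance, uniformly in the instance size and in $k$. As $\sigma\to0$, the greedy algorithm achieves $\alpha(1+\sigma\ln\frac1\sigma)-O(\sigma)$. For general submodular norms, no algorithm making polynomially many value queries does better, apart from the $O(\sigma)$ term. Under an arbitrary matroid constraint, a new algorithm achieves $\alpha+\Omega(\sigma\ln\frac1\sigma)$, which is the optimal order. When the noise also enters the weights of $k$-DHR, randomly discounting those weights preserves the leading terms of both guarantees.

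## 1 Introduction

A system with millions of possible answers can show only a few of them. Wu, Gao, Agarwal, and Yang [24] model the answers as a surface whose elevation is quality. Their $k$-DHR problem asks for $k$ answers that have high value, differ from one another, and stand for high-value regions. They prove that the objective is monotone and submodular, so Greedy achieves $\alpha=1-1/e\approx0.632$ [18].

In their experiments, repeated runs of other search methods improve only slightly on Greedy. They also observe that real surfaces can be very noisy. This suggests asking whether noise is itself enough to make the worst-case factor pessimistic.

**Example 1** (Ten Leads). *A journalist asks for $k=10$ claims from a dataset. For an arbitrary surface and kernel, Greedy is guaranteed $1-0.9^{10}\approx0.651$ of the optimum. Now suppose the impact of each claim is multiplied by an independent factor whose logarithm is Laplace with scale $\sigma$. By Theorem 2(b), the expected ratio of the same algorithm is at least $0.70$ for $\sigma=0.1$, at least $0.75$ for $\sigma=0.25$, and at least $0.80$ for $\sigma=0.5$. This holds for every surface and kernel.*

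**Existing Methods** In the worst case, $\alpha$ is optimal for algorithms making polynomially many value queries [17]. It is also optimal for explicit coverage functions unless P = NP [10]. Three approaches have been taken to get past it.

*Structural assumptions.* Bounded curvature [9], stability [7], and sharpness [22] give better ratios, but they restrict the instance.

*Random instances and budgets.* Greedy beats $\alpha$ on a family of fully random coverage instances [2]. It also beats $\alpha$ on arbitrary functions when $k$ is drawn from a wide range [20].

*Perturbed objectives.* Smoothed analysis [21] would start from an arbitrary objective and perturb it slightly. Rubinstein and Zhao [20, Section 1.3] explain why the obvious versions fail. Perturbing the value of each set destroys submodularity, and even recovering $\alpha$ then takes work [14]. Perturbing the weights of the covered points does not help either, because hard instances can be made robust to it.

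The $k$-DHR objective offers another place for the noise. Unlike weighted clustering, it multiplies the impact of a representative by that representative's own value. Perturbing this value preserves submodularity, and it is the perturbation we study.

**Our Contributions** Write $L=\ln(1/\sigma)$. All results assume independent noise that is *$\sigma$-spread* (Definition 2). Exponential, Laplace, logistic, and Gumbel noise qualify. Gaussian and bounded noise do not. Ratios are expectations, measured against the optimum of the perturbed instance.

- For every submodular norm and every $k$, unmodified Greedy achieves $\alpha(1+\sigma L)-O(\sigma)$ (Theorem 2). A typical value moves by only about $\sigma$, so the improvement has a larger order than the noise.
- For general submodular norms, no algorithm with polynomially many queries exceeds $\alpha(1+\sigma L)+O(\sigma)$ (Theorem 1). Greedy is therefore optimal, including the leading constant.
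- For every matroid constraint, a polynomial-time algorithm achieves $\alpha(1+\sigma L/4)-O(\sigma\ln L)$ for small $\sigma$ (Theorem 3). Its analysis rests on a worst-case result: a feasible fractional point that contains a $\rho$ share of an optimal solution can be turned into a ratio of $\alpha+\Omega(\rho^4)$ (Lemma 6).
- Suppose the whole $k$-DHR surface is perturbed, with the kernel fixed, so that the same noise also changes the weights. A small modification of either algorithm keeps its leading term (Theorem 4). Unmodified Greedy still achieves $\alpha+\Omega(\sigma^2)$ (Theorem 5).

## 2 The Smoothed k-DHR Problem

Let $\mathcal D$ be a set of $n$ answers with values $g(q)>0$, and let $\mathcal K_s(p)\ge0$ be a fixed impact kernel. For a vector $x$ and a set $S$, let $x_S$ agree with $x$ on $S$ and vanish elsewhere. Given weights $w$, put

$$\|x\|_w=\sum_{p\in\mathcal D}w(p)\max_{s\in\mathcal D}x_s\,\mathcal K_s(p).$$

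The $k$-DHR problem [24] is to maximize $\|g_S\|_g$ over sets $S$ of size $k$. We work with a wider class of objectives.

**Definition 1** (*Submodular norm* [19]). *A submodular norm is a function $\|x\|=\max_{\mu\in\mathcal A}\langle\mu,x\rangle$ on $\mathbb R_{\ge0}^{\mathcal D}$, where $\mathcal A$ is a compact set of nonnegative vectors, such that*

$$\|x\vee y\|+\|x\wedge y\|\le\|x\|+\|y\|.$$

*Here $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.*

Each term $\max_sx_s\mathcal K_s(p)$ has these properties, so $\|\cdot\|_w$ does too. So does the Lovász extension $\int_0^\infty h(\{q:x_q>y\})\,dy$ of any monotone submodular function $h$ with $h(\varnothing)=0$ [19].

For every submodular norm, $S\mapsto\|x_S\|$ is monotone and submodular. Applying the defining inequality one coordinate at a time gives

$$\|y\vee y'\|\le\|y\|+\sum_q\big(\|y\vee y'_{\{q\}}\|-\|y\|\big).\tag{1}$$

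The feasible sets are the bases of a loopless matroid of rank $k$, given by an independence oracle. The *cardinality constraint* allows all $k$-subsets. Other matroids express quotas, such as at most two claims per legislator.

### 2.1 Choice of Noise

**Definition 2** (*Spread noise*). *A real random variable is $\sigma$-spread if it has a density $\psi$ with $\psi(u+t)\ge e^{-t/\sigma}\psi(u)$ for all $u\in\mathbb R$ and $t\ge0$.*

Let the variables $\theta_q$ be independent and $\sigma$-spread. They need not be identically distributed. Set $x_q=g(q)e^{\theta_q}$. We consider two models.

- **Value noise.** An adversary fixes the norm, the constraint, and $g$. The objective is $\|x_S\|$. For the norm $\|\cdot\|_g$, this is the $k$-DHR instance in which the impact of each $s$ is multiplied by $e^{\theta_s}$.
- **Surface noise.** The objective is $\|x_S\|_x$. This is $k$-DHR on the perturbed surface.

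We treat value noise first and surface noise in Section 3.5.

Let $\mathrm{OPT}$ be the optimum of the perturbed instance, assumed positive. In the analysis we normalize by setting $f(S)=\|x_S\|/\mathrm{OPT}$. The *smoothed ratio* of an algorithm with output $S$ is $\mathbb E f(S)$. Our algorithms see only the perturbed instance. All constants hidden in asymptotic notation are absolute.

Let $O$ be the first optimal base in a fixed order. Let $\mu\in\mathcal A$ be the lexicographically first vector attaining $\|x_O\|$. The *share* of $o\in O$ is $m_o=\mu_ox_o/\mathrm{OPT}$, and answers outside $O$ have share $0$. Write $m(T)=\sum_{q\in T}m_q$. Then $m(O)=1$, and for every $y\ge0$,

$$\frac{\|y\|}{\mathrm{OPT}}\ge\sum_{o\in O}m_o\frac{y_o}{x_o}.\tag{2}$$

In particular, $f(T)\ge m(T)$ for every set $T$.

**Lemma 1.** *With all other noise fixed, both $\mathbf 1[q\in O]$ and $m_q$ are nondecreasing in $\theta_q$.*

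*Proof.* Raising $\theta_q$ does not decrease the objective value $\|x_S\|$ of any set, and it does not change the value of a set avoiding $q$. So if $O$ contains $q$, it continues to beat every base that avoids $q$. This proves the first claim.

For the second, let $\Lambda(u)$ be $\ln\mathrm{OPT}$ at $\theta_q=u$. Take the pair $(O,\mu)$ chosen at $u_0$. As a function of $u$, $\ln\langle\mu,x_O\rangle$ is convex and at most $\Lambda$. At $u_0$ it equals $\Lambda(u_0)$ and has derivative $m_q(u_0)$. Hence

$$\Lambda(u)\ge\Lambda(u_0)+m_q(u_0)(u-u_0).$$

Exchanging $u$ and $u_0$ and adding the two inequalities proves the claim. □

### 2.2 Near Misses

A *selection procedure* runs in rounds. In each round it picks the candidate with the largest score, breaking ties by a fixed order. We require two properties.

- The set of candidates is determined by the procedure's random bits and its earlier picks.
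- The score of $q$ is a continuous nondecreasing function of $x_q$. This function is determined by the bits, the earlier picks, and their values.

An answer is *touched* if it is picked at least once.

Fix the bits and all noise except $\theta_q$. If $q$ is untouched, then by induction lowering $\theta_q$ changes no round. So there is a critical value $b_q\in[-\infty,\infty]$ with two properties. For $\theta_q>b_q$, the answer $q$ is touched. For all $\theta_q<b_q$, it is untouched and the run is the same. Define the *gap* of $q$ as

$$\gamma_q=\max(b_q-\theta_q,0).$$

The next lemma says that optimal answers cannot often be near misses unless they are also often picked.

**Lemma 2.** *Let $h_q$ be either $\mathbf 1[q\in O]$ or $m_q$. For every selection procedure and every $t\ge0$,*

$$\mathbb E\big[h_q\mathbf 1[\gamma_q\le t]\big]\le e^{t/\sigma}\,\mathbb E\big[h_q\mathbf 1[q\text{ is touched}]\big].$$

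*Proof.* Condition on the bits and the other noise. This fixes $b_q$. By Lemma 1 and Definition 2,

$$\int_{b_q-t}^\infty h_q(u)\psi(u)\,du\le e^{t/\sigma}\int_{b_q-t}^\infty h_q(u+t)\psi(u+t)\,du=e^{t/\sigma}\int_{b_q}^\infty h_q(u)\psi(u)\,du.\qquad\square$$

## 3 Algorithms

We first show how much any algorithm can gain from noise, and then show that Greedy gains that much. For matroids we combine two algorithms, Swap and Steer. Finally we turn to surface noise.

### 3.1 Hardness under Noise

We hide a good set among decoys, following [17, 23]. The number of decoys must be kept small, because an algorithm can collect the decoys with the largest noise.

Fix $\sigma\le1/4$. Let $M=\lceil1/\sigma\rceil+1$ and $n=Mk$, and let $A\subseteq\mathcal D$ have size $k$. For a set $T$, put

$$u=|T\cap A|/k,\qquad v=|T\setminus A|/k,\qquad \ell=\sigma(2+v).$$

Define $h_A(T)=1-r(u,v)$, where

$$r(u,v)=\begin{cases}e^{-u-v}&\text{if }u\le\ell,\\ e^{-\ell-v}(1-u+\ell)&\text{if }u>\ell.\end{cases}$$

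**Lemma 3.** *The function $h_A$ is monotone and submodular, with $h_A(\varnothing)=0$ and $h_A(A)\ge1-2\sigma$.*

*Proof.* In the region $u>\ell$, write $E=e^{-\ell-v}$ and $D=1-u+\ell$. Since $u\le1$, we have $D\ge2\sigma$. Then

$$r_u=-E\le0,\qquad r_v=-E\big((1+\sigma)D-\sigma\big)\le0,$$

$$r_{uu}=0,\qquad r_{uv}=(1+\sigma)E\ge0,\qquad r_{vv}=(1+\sigma)E\big((1+\sigma)D-2\sigma\big)\ge0.$$

In the region $u\le\ell$, the first derivatives are negative and the second derivatives are positive. On the common boundary $D=1$, so $r$ and its gradient are continuous there. Thus both first derivatives are nonpositive and nondecreasing in both variables. This gives monotonicity and submodularity. Finally, $r(0,0)=1$ and $r(1,0)=2\sigma e^{-2\sigma}$. □

**Theorem 1.** *Fix $\sigma\le1/4$, and let the noise be exponential with mean $\sigma$. Consider any randomized algorithm that makes polynomially many value queries to the norm. There is a submodular norm with a cardinality constraint on which its smoothed ratio under value noise is at most $\alpha(1+\sigma L)+O(\sigma)$.*

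*Proof.* Take $g\equiv1$, choose $A$ uniformly at random, and use the Lovász extension of $h_A$. Let $h_0(T)=1-e^{-|T|/k}$.

Fix a set $T$. By Hoeffding's inequality for sampling without replacement, $u\le(u+v)/M+\sigma$ except with probability $e^{-2\sigma^2k}$. This inequality implies $u\le v/(M-1)+2\sigma\le\ell$, and hence $h_A(T)=h_0(T)$.

Fix the noise and the algorithm's bits, and run the algorithm on the extension of $h_0$. Count the vector $x_S$ of its output $S$ as a final query. Each query depends on at most $n$ level sets, and these sets are independent of $A$. For large $k$, a union bound shows that $h_A=h_0$ on all of them, except with probability at most $\sigma$.

In that event the true run is the same as this one. Splitting the integral at $y_0=M^\sigma$, its output has value at most

$$\alpha y_0+\frac1k\sum_q\max(x_q-y_0,0).$$

The second term has expectation $M\int_{y_0}^\infty y^{-1/\sigma}dy=y_0\sigma/(1-\sigma)$. Since $x\ge1$, we also have $\mathrm{OPT}\ge1-2\sigma$. So for some $A$, the smoothed ratio is at most

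$$\frac{M^\sigma\big(\alpha+\sigma/(1-\sigma)\big)}{1-2\sigma}+\sigma=\alpha(1+\sigma L)+O(\sigma).\qquad\square$$

### 3.2 The Greedy Algorithm

Under the cardinality constraint, Greedy starts from $S_0=\varnothing$. It obtains $S_i$ by adding the answer of largest marginal gain, breaking ties by a fixed order. Its first $i$ steps form a selection procedure, whose gaps we denote by $\gamma_{q,i}$. Put

$$f_i=f(S_i),\qquad\tau_i=f_i-f_{i-1},\qquad U_i=f_{i-1}+k\tau_i,\qquad\lambda_i=\tfrac1k(1-\tfrac1k)^{k-i}.$$

Unrolling the identity $f_i=(1-\frac1k)f_{i-1}+\frac1kU_i$ gives

$$f_k=\sum_{i=1}^k\lambda_iU_i,\qquad\text{where}\quad\lambda_i\ge\frac1{ek}\quad\text{and}\quad\alpha+\frac1{2ek}\le\sum_i\lambda_i\le1.\tag{3}$$

These bounds use $(1-\frac1k)^{k-1}\ge\frac1e$ and $(1-\frac1k)^k\le\frac1e(1-\frac1{2k})$.

The classical analysis shows that $U_i\ge1$. We gain in two further ways. An optimal answer with a large gap could be raised without Greedy noticing, so Greedy is in effect competing with a better optimum. An optimal answer that has already been picked no longer has to be paid for.

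**Lemma 4.** *Let $\kappa=1/33$ and $0\le\eta\le\kappa$. Define*

$$B_i=\sum_{o\in O}m_o\min(\eta,\gamma_{o,i})+\kappa\,m(S_i).$$

*For every outcome of the noise, $f_k\ge\alpha+\sum_i\lambda_iB_i$.*

*Proof.* Let $y'$ have coordinates $x_o\exp(\min(\eta,\gamma_{o,i}))$ on $O$ and $0$ elsewhere. Apply (1) with $y=x_{S_{i-1}}$, and divide by $\mathrm{OPT}$.

An answer in $O\cap S_{i-1}$ has gap $0$ and contributes nothing to the sum. Every other answer in $O$ contributes at most $\tau_i$, by the definition of the gap and by continuity. Together with (2), this gives

$$U_i\ge1+\sum_{o\in O}m_o\min(\eta,\gamma_{o,i})+|O\cap S_{i-1}|\,\tau_i.\tag{4}$$

Picked answers have gap $0$, so $B_i\le\kappa$. Since $\alpha+\kappa<2/3$, the lemma holds if $f_k\ge2/3$. Assume otherwise. Then $U_i\ge1$ implies $\tau_i\ge1/(3k)$ for all $i$.

Let $H=\{o:m_o>6/k\}$ and $h=m(H)$. Then

$$m(S_i)\le h+\tfrac6k\big(|O\cap S_{i-1}|+1\big).$$

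Because $6\kappa\le\frac1{2e}\le\frac13$, inequality (4) yields

$$U_i\ge1+B_i-\kappa h-\frac1{2ek}.\tag{5}$$

It remains to recover the term $\kappa h$. Call step $i$ *early* if $f_{i-1}<h/2$. We have $f(H)\ge h$ and $|H|\le hk/6$. By submodularity, an early step has $\tau_i\ge(h/2)/|H|\ge3/k$. Therefore

$$U_i\ge k\tau_i\ge1+B_i+k\tau_i/2.$$

Since $f_k\ge\alpha>h/2$, the gains of the early steps sum to at least $h/2$. Use the last bound for early steps and (5) for the others. By (3),

$$f_k\ge\sum_i\lambda_i(1+B_i)-\kappa h-\frac1{2ek}+\frac h{4e}\ge\alpha+\sum_i\lambda_iB_i.\qquad\square$$

**Theorem 2.** *Consider any submodular norm with a cardinality constraint, under $\sigma$-spread value noise. The smoothed ratio of Greedy is at least*

*(a) $\alpha\big(1+\sigma\ln\frac1{33\sigma}\big)$, if $\sigma\le1/33$;*

*(b) $1-\sigma^{\sigma/(1-\sigma)}(1-\frac1k)^{k-1}$, if $\sigma<1$ and $k\ge2$.*

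*Proof.* (a) Take $\eta=\sigma\ln(\kappa/\sigma)$, which lies in $[0,\kappa]$. We have $\min(\eta,\gamma)=\eta-\int_0^\eta\mathbf 1[\gamma\le t]\,dt$. Lemma 2, applied with the shares, gives

$$\mathbb EB_i\ge\eta+\Big(\kappa-\int_0^\eta e^{t/\sigma}dt\Big)\mathbb E\,m(S_i)\ge\eta,$$

because $\sigma e^{\eta/\sigma}=\kappa$. Lemma 4 and (3) finish the proof.

(b) The marginal gain of an answer is a convex function of its value and vanishes at $0$. Multiplying the value by $e^t\ge1$ therefore multiplies the gain by at least $e^t$. It follows that each $o\notin S_i$ has gain at most $e^{-\gamma_{o,i}}\tau_i$ in step $i$.

Put $Z_i=\sum_{o\in O\setminus S_i}e^{-\gamma_{o,i}}$. Submodularity gives $1-f_i\le Z_i\tau_i$, or equivalently

$$1-f_i\le(1-f_{i-1})\frac{Z_i}{1+Z_i}.$$

Let $\bar Z$ be the average of the $Z_i$. The function $\ln\frac z{1+z}$ is concave, and $z^{k-1}/(1+z)^k$ is largest at $z=k-1$. Hence

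$$1-f_k\le\Big(\frac{\bar Z}{1+\bar Z}\Big)^k\le\frac{\bar Z}k\Big(1-\frac1k\Big)^{k-1}.$$

Now let $a=\mathbb E|O\cap S_i|/k$. Lemma 2, applied with the indicators, gives

$$\frac{\mathbb EZ_i}k\le\int_0^\infty e^{-t}\big(\min(1,ae^{t/\sigma})-a\big)dt=\frac{a^\sigma-a}{1-\sigma}\le\sigma^{\sigma/(1-\sigma)}.$$

The last inequality is an equality at $a^{1-\sigma}=\sigma$, where the middle expression is largest. □

### 3.3 The Swap Algorithm

For general matroids, Greedy guarantees only $1/2$ in the worst case. Continuous greedy [6] reaches $\alpha$, but it can touch many answers while giving each a tiny weight, which makes Lemma 2 of little use. We need a selection procedure that keeps what it touches for a long time. A discrete-time version of the swap process of Ganz-Rozenman, Kulik, Schwartz, and Singh [13] has this property.

Let $P$ be the matroid polytope. Let $F(y)$ be the multilinear extension of $f$, that is, the expected value of $f$ on a set containing each $q$ independently with probability $y_q$. We use the following standard facts [6].

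- $F$ is concave along nonnegative directions, and $\nabla F$ is nonnegative and nonincreasing.
- Any $y\in P$ can be rounded in polynomial time to a base $S$ with $\mathbb Ef(S)\ge F(y)$.
- For every set $T$,

$$\sum_{q\in T}(1-y_q)\,\partial_qF(y)\ge f(T)-F(y).\tag{6}$$

We also use Brualdi's exchange theorem [5]. For bases $S$ and $O$, there is a bijection $\pi:S\to O$, equal to the identity on $S\cap O$, such that every $S-s+\pi(s)$ is a base.

By adding worthless answers that belong to every base, assume $k\ge1/\sigma$. Let $N=\lceil kL\rceil$ and $t_i=(1-1/k)^{N-i}$, so that $t_0\le\sigma$ and $t_N=1$. Swap stores a base in $k$ slots. It starts from a fixed base $S_0$, whose members count as touched.

- For $i=1,\dots,N$:
  - a. Draw a uniformly random slot, and let $s$ be the answer in it.
  - b. Among all bases of the form $S_{i-1}-s+q$, with $q=s$ allowed, let $S_i$ maximize $F(t_i\mathbf 1_{S_i})$.
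- Return $S_N$ and the average $z=\frac1{N+k}\sum_{i=0}^{N+k-1}\mathbf 1_{S_{\min(i,N)}}$, which lies in $P$.

The next lemma says that either $S_N$ is good or $z$ overlaps the optimum.

**Lemma 5.** *Let $\sigma\le1/4$ and $0\le\eta\le1/2$. There is a number $\phi\in[0,1]$ such that*

$$\mathbb Ef(S_N)\ge\alpha(1+\eta)-2\eta\phi-O(\sigma)\qquad\text{and}\qquad\mathbb E\langle m,z\rangle\ge\frac{\phi\,e^{-\eta/\sigma}}{2(L+2)}.$$

*Proof.* Call $o\in O$ *flagged by round $i$* if it would be touched by round $i$ were $\theta_o$ alone raised by $\eta$. Touched answers are flagged. Let $\phi_i$ be the expected total share of the answers flagged by round $i$, and let $\phi=\phi_N$.

Flagged answers have gap at most $\eta$. By Lemma 2, the expected share of the touched answers is at least $\phi e^{-\eta/\sigma}$. Once inserted, an answer survives $j$ more rounds with probability at least $(1-1/k)^j$. It therefore appears in at least $k/2$ terms of the sum defining $z$, in expectation. Since $N+k\le k(L+2)$, the second bound follows.

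For the first bound, put $Q_i=F(t_i\mathbf 1_{S_i})$ and $\delta_i=t_i-t_{i-1}=t_i/k$. Condition on the noise and on the history before round $i$. Write $S=S_{i-1}$ and $t=t_i$, and take a bijection $\pi:S\to O$ as above.

Let $G_i$ consist of the answers $\pi(s)$ that would remain unflagged after round $i$ if the slot of $s$ were drawn. Then $G_i\cap S=\varnothing$. Define $f^+$ and $F^+$ by multiplying the values in $G_i$ by $e^\eta$, keeping the same normalization. By (2), $f^+(O)\ge1+\eta\,m(G_i)$.

Suppose the slot of $s$ is drawn. Then $\pi(s)$ is a candidate, and if it lies in $G_i$ it loses even at its raised value. In either case,

$$Q_i\ge F^+(t\mathbf 1_{S-s+\pi(s)})\ge F(t\mathbf 1_{S-s})+t\,\partial_{\pi(s)}F^+(t\mathbf 1_S).$$

Concavity of $t\mapsto F(t\mathbf 1_S)$ gives both

$$\frac1k\sum_{s\in S}F(t\mathbf 1_{S-s})=F(t\mathbf 1_S)-\delta_i\frac d{dt}F(t\mathbf 1_S)\ge Q_{i-1}$$

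and $Q_{i-1}\ge(1-\frac1k)F(t\mathbf 1_S)\ge F(t\mathbf 1_S)-\frac1k$. Average over $s$ and apply (6) to $f^+$ and $O$. The conditional expectation of $Q_i$ is at least

$$(1-\delta_i)Q_{i-1}+\delta_i\big(1+\eta-\tfrac1k\big)-\delta_i\,\eta\,m(O\setminus G_i).\tag{7}$$

An answer in $O\setminus G_i$ either is already flagged or becomes flagged in round $i$ with probability at least $1/k$. Hence

$$\mathbb E\,m(O\setminus G_i)\le\phi+k(\phi_i-\phi_{i-1}).$$

Since $\sum_i\delta_i\le1$ and $k\delta_i\le1$, the last terms of (7) total at most $2\eta\phi$ in expectation. Also $\prod_i(1-\delta_i)\le e^{\sigma-1}$. Unrolling (7) gives

$$\mathbb Ef(S_N)=\mathbb EQ_N\ge(1-e^{\sigma-1})(1+\eta-\sigma)-2\eta\phi,$$

which is the first bound.

If only value queries are available, we estimate $F$ by sampling. At the start of each round, before the slot is drawn, sample subsets of the slots, keeping each slot with probability $t_i$. Score a base by the average of $f$ over these subsets. This is still a selection procedure, and we count the samples as part of the history.

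The argument compares at most $2nk$ quantities per round, one for each slot, candidate, and choice of raised or unraised value. Each sample lies in $[0,2]$. With $\mathrm{poly}(n,1/\sigma)$ samples, the expected largest error is at most $\sigma/N$. The total additional loss is then at most $2\sigma$. □

### 3.4 The Steer Algorithm

Steer converts overlap with the optimum into value. The difficulty is that it does not know which part of $z$ is the overlap, and the rest of $z$ may be useless. So it runs continuous greedy and, for a short time, gives a small capped bonus for following $z$.

Given $z\in P$ and $\rho\in(0,1]$, put $\varepsilon=\rho/60$. Start from $y(0)=0$ and move with velocity $v(t)\in P$. Writing $d=\nabla F(y(t))$, choose $v$ as follows.

- For $t\le\varepsilon$, maximize $\langle d,v\rangle+2\varepsilon^2\langle d,v\wedge\varepsilon z\rangle$.
- For $\varepsilon<t\le1$, maximize $\langle d,v\rangle$.

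Both choices are linear programs over the matroid polytope and can be solved in polynomial time. Finally, round $y(1)$ to a base.

The following lemma makes no use of noise.

**Lemma 6.** *Let $f$ be monotone and submodular with $f(\varnothing)=0$, and let $O$ be an optimal base, with $f(O)=1$. Let $m\ge0$ be supported on $O$, with $m(O)=1$ and $m(T)\le f(T)$ for all $T$. If $\langle m,z\rangle\ge\rho$, then Steer can be run in time $\mathrm{poly}(n,1/\rho)$ and returns a base of expected value at least $\alpha+\frac14(\rho/60)^4$.*

*Proof.* Write $F=F(y(t))$ and $V=\max_{v'\in P}\langle d,v'\rangle$. Let $\xi=V-(1-F)$ be the slack in the usual analysis of continuous greedy, and let $\Xi=\int_0^\varepsilon\xi\,dt$. We show that $\Xi$ is large enough to pay for the bonus.

Apply (6) to $O$, and use $V\ge\sum_{o\in O}d_o$. This gives

$$\xi\ge\sum_{o\in O}y_od_o\ge0\qquad\text{and}\qquad V-\sum_{o\in O}d_o\le\xi.\tag{8}$$

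Next apply (6) to $\{o:m_o>d_o\}$. This gives $\sum_o\max(m_o-d_o,0)\le F$. Consequently, for every vector $a$ with entries in $[0,c]$,

$$\sum_{o\in O}d_oa_o\ge\langle m,a\rangle-cF.\tag{9}$$

*The cost of the bonus.* Let $t\le\varepsilon$ and $u=v\wedge\varepsilon z$. Since $z\in P$, we have $\langle d,u\rangle\le\varepsilon V$. By the choice of $v$,

$$\frac{dF}{dt}=\langle d,v\rangle\ge(1-2\varepsilon^3)V\ge1-F+\xi/2-2\varepsilon^3.$$

For $t>\varepsilon$ we have $dF/dt=V\ge1-F$. Integrating,

$$F(y(1))\ge\alpha+\frac\Xi{2e}-2\varepsilon^4.\tag{10}$$

*Small slack forces overlap.* For $t\le\varepsilon$, compare $v$ with $v'=(1-\varepsilon)v+\varepsilon\mathbf 1_O\in P$. The vector $v'\wedge\varepsilon z$ equals $\varepsilon z$ on $O$ and is at least $(1-\varepsilon)u$ elsewhere. By optimality of $v$ and (8),

$$0\ge-\varepsilon\xi+2\varepsilon^2\Big(\sum_{o\in O}d_o(\varepsilon z_o-u_o)-\varepsilon^2V\Big).$$

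Since $V\le1+\xi$, the sum over $O$ is at most $\varepsilon^2+\xi/\varepsilon$. Now apply (9) with $a=\varepsilon z-u$ and $c=\varepsilon$. Using $\langle m,z\rangle\ge60\varepsilon$, we obtain

$$\langle m,u\rangle\ge59\varepsilon^2-\varepsilon F-\xi/\varepsilon.\tag{11}$$

*Overlap forces slack.* We claim that $\Xi\ge55\varepsilon^4/4$. This is clear if $\Xi>\varepsilon$. Otherwise, $dF/dt\le1+\xi$ gives $F\le2\varepsilon$ throughout $[0,\varepsilon]$.

Let $\bar u(t)=\int_0^tu$. Then $\bar u\le y$, and the entries of $\bar u$ lie in $[0,\varepsilon t]$. By (8), (9), and (11),

$$\xi(t)\ge\langle m,\bar u(t)\rangle-\varepsilon tF\ge55\varepsilon^2t-\Xi/\varepsilon.$$

Integrating over $[0,\varepsilon]$ gives $\Xi\ge55\varepsilon^4/2-\Xi$, which is the claim. Substituting it into (10) gives $F(y(1))\ge\alpha+\varepsilon^4/2$.

*Implementation.* Recompute $v$ only at multiples of a small time step, using a sampled gradient. The entries of the gradient lie in $[0,1]$ and change at rate at most $n$. So $\mathrm{poly}(n,1/\varepsilon)$ steps and samples suffice for $v$ to be within $\varepsilon^8$ of maximizing its true objective at all times, except with probability $\varepsilon^8$.

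The argument above applies to this piecewise linear trajectory. It incurs an additional error of at most $\varepsilon^8$ in (10) and at most $\varepsilon^6$ in (11). The total loss is less than $\varepsilon^4/4$. □

**The Combined Algorithm** Run Swap to obtain $S_N$ and $z$. Run Steer on $z$ for every $\rho\in\{1,\frac12,\frac14,\dots\}$ with $\rho\ge\sigma$. Also run continuous greedy [6], with expected ratio at least $\alpha-\sigma$. Return the best base found.

**Theorem 3.** *Let $\sigma$ be at most a suitable absolute constant. For every submodular norm and every matroid, under $\sigma$-spread value noise, the combined algorithm runs in time $\mathrm{poly}(n,1/\sigma)$ and has smoothed ratio at least*

$$\alpha\big(1+\tfrac14\sigma L\big)-O(\sigma\ln L).$$

*Proof.* Apply Lemma 5 with $\eta=\sigma(L/4-3\ln L)$. If $\phi\le1/L$, then $2\eta\phi\le\sigma$, and $S_N$ already meets the bound.

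Otherwise Lemma 5 gives $\mathbb E\langle m,z\rangle\ge\sigma^{1/4}L/4$. Whenever $\langle m,z\rangle\ge2\sigma$, some tried value of $\rho$ lies between $\langle m,z\rangle/2$ and $\langle m,z\rangle$, and Lemma 6 applies. In the remaining outcomes we use continuous greedy. So, conditioned on the noise and $z$, the expected ratio is at least

$$\alpha+c\,\langle m,z\rangle^4-O(\sigma)$$

for an absolute constant $c>0$. By Jensen's inequality, the smoothed ratio is at least $\alpha+\Omega(\sigma L^4)-O(\sigma)$. For small $\sigma$, this exceeds the stated bound. □

### 3.5 From Value Noise to Surface Noise

Under surface noise, $\theta_q$ also changes the weight of $q$. It can then affect the run even when $q$ is never picked, so the critical value of Section 2.2 need not exist.

We restore it by hiding part of the information in the weights. Given a value-noise algorithm and a parameter $\beta>0$, its *dithered* version works as follows.

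- Draw independent exponential variables $\zeta_p$ of mean $\beta$, and set $w(p)=x_pe^{-\zeta_p}$.
- Run the algorithm on the objective $\|x_S\|_w$.

**Lemma 7.** *Let $1/\sigma'=1/\sigma+1/\beta$. Suppose an algorithm has smoothed ratio at least $a$ on all $k$-DHR instances under all $\sigma'$-spread value noise. Then its dithered version has smoothed ratio at least $a-\beta$ under $\sigma$-spread surface noise.*

*Proof.* Condition on $w$. The norm $\|\cdot\|_w$ is now fixed, and the $\theta_p$ remain independent. The conditional density of $\theta_p$ is proportional to

$$\psi(u)\,e^{-u/\beta}\,\mathbf 1\big[u\ge\ln(w(p)/g(p))\big].$$

This density is $\sigma'$-spread. A shift preserves that property, so $x$ is a value-noise perturbation of the surface $w$.

Let $\mathrm{OPT}_w$ be the optimum for $\|\cdot\|_w$. Put $X=\|x_S\|_w/\mathrm{OPT}_w$ and $Y=\mathrm{OPT}_w/\mathrm{OPT}$. By the previous paragraph, $\mathbb EX\ge a$. The objective is linear in the weights, so evaluating it on the true optimal set gives $\mathbb EY\ge\mathbb Ee^{-\zeta_p}\ge1-\beta$.

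Since $w\le x$, both $X$ and $Y$ lie in $[0,1]$, and the true ratio is at least $XY\ge X+Y-1$. □

**Theorem 4.** *Consider $k$-DHR with any fixed kernel under $\sigma$-spread surface noise, for sufficiently small $\sigma$. With $\beta=\sigma\sqrt L$, dithered Greedy has smoothed ratio at least $\alpha(1+\sigma L)-O(\sigma\sqrt L)$. Under any matroid constraint, the dithered combined algorithm has smoothed ratio at least $\alpha(1+\sigma L/4)-O(\sigma\sqrt L)$.*

*Proof.* Here $\sigma(1-L^{-1/2})\le\sigma'\le\sigma$, so $\sigma'\ln(1/\sigma')\ge\sigma L-\sigma\sqrt L$. Apply Lemma 7 to Theorems 2(a) and 3 with parameter $\sigma'$. □

Even without dithering, Greedy gains an amount independent of the instance size.

**Theorem 5.** *For $k$-DHR with any fixed kernel and a cardinality constraint, under $\sigma$-spread surface noise with $\sigma\le1/4$, Greedy has smoothed ratio at least $\alpha+\Omega(\sigma^2)$.*

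*Proof.* Identity (3) and the bound $U_i\ge1$ hold for every monotone submodular objective. They prove the theorem for $k<6400$, so assume $k\ge6400$. Define

$$\Gamma=\max_{|T|\le k}\big(f(T)-|T|/k\big)\in[0,1].$$

While $f_{i-1}<\Gamma/2$, comparison with the maximizing set gives $k\tau_i\ge1+\Gamma/2$, and hence $U_i\ge1+k\tau_i\Gamma/3$. These steps gain at least $\Gamma/2$ in total. By (3), $f_k\ge\alpha+\Gamma^2/(6e)$. By Jensen's inequality, it suffices to show $\mathbb E\Gamma=\Omega(\sigma)$.

For the analysis only, mark each answer independently with probability $1/8$. Obtain $\tilde x$ from $x$ by dividing the marked coordinates by $e^\sigma$. Let $\tilde O$, $\tilde m$, and $\widetilde{\mathrm{OPT}}$ be the optimal set, shares, and optimum for the surface $\tilde x$. Put $R=\mathrm{OPT}/\widetilde{\mathrm{OPT}}$.

Each term of the objective contains two factors from the surface. Hence $1\le R\le e^{2\sigma}\le1+4\sigma\le2$ and $\mathbb E[1/R]\ge1-\sigma/4$. It follows that $\mathbb E[R-1]\le\sigma/2$.

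Given $\tilde x$, the marks are independent. By Definition 2, each has conditional probability at least $1/(8e)>1/25$. By thinning the marks, we obtain a set $T\subseteq\tilde O$ of marked answers that contains each member of $\tilde O$ independently with probability $1/25$.

Since $T$ is marked, $Rf(T)\ge e^\sigma\tilde m(T)$. Also $\mathbb E\big||T|/k-\frac1{25}\big|\le\frac1{5\sqrt k}$. Therefore

$$2\,\mathbb E\Gamma\ge\mathbb E\Big[e^\sigma\tilde m(T)-\frac{R|T|}k\Big]\ge\frac{1+\sigma}{25}-\Big(\frac1{25}+\frac\sigma{50}+\frac{4\sigma}{5\sqrt k}\Big)\ge\frac\sigma{100}.\qquad\square$$

### 3.6 Discussion

**What Is Tight** For general submodular norms with a cardinality constraint, Theorems 1 and 2(a) determine the best smoothed ratio up to $O(\sigma)$. For matroids, Theorems 1 and 3 determine the order of the improvement, but their leading constants differ by a factor of four. Theorem 3 is asymptotic, and its hidden constants are large. Theorem 1 concerns value queries, so it does not exclude better algorithms for an explicitly given kernel.

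**The Tail Condition** Some condition on the tail is necessary. For bounded or Gaussian noise, the maximum of many independent copies concentrates. Replacing each answer of a bad example by many duplicates then merely rescales the example, and Greedy's worst case returns.

**Noise Must Be in the Instance** Our ratios are measured on the perturbed instance. An algorithm cannot beat $\alpha$ in the worst case by adding the noise itself, because it would favor answers whose values it had inflated.

## 4 Related Work

**Representatives and geometry** The $k$-DHR problem and its $1-1/e$ guarantee are due to Wu et al. [24]. Better worst-case ratios are known for related geometric problems. Examples are distance-based service objectives in fixed dimension [1] and coverage by restricted families of shapes [4]. Our results assume no geometry.

**Beyond the worst case** The closest works are the budget-smoothed analysis of Rubinstein and Zhao [20] and the average-case analysis of Balkanski, Chatzitheodorou, and Sentenac [2]. The former obtains $0.6675$ when the budget is uniform over a tenfold range. The latter treats random left-regular coverage instances. Our model differs from both, since it keeps $k$ fixed and starts from an arbitrary instance. The first step in the proof of Theorem 5, which compares Greedy with a smaller good solution, is in the spirit of [20, 22].

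**Small ground sets and advice** Ratios above $1-1/e$ are known when $k$ is a constant fraction of $n$ [11, 12], with matching query lower bounds when $n/k$ is an integer [12]. Predictions correlated with an optimum are known to help for maximum cut [8]. Lemma 6 is related to both, but it allows an arbitrary ground set and adversarial advice.

**Techniques** Fixing all random values but one and studying a critical value is the method of the isolation lemma [16] and of winner and loser gaps [3]. Swap is adapted from [13], and Steer modifies continuous greedy [6]. Adding noise to an observation so that some randomness survives conditioning is known in statistics as data fission [15].

## 5 Conclusion

Independent $\sigma$-spread noise on the values of answers raises the query threshold for maximizing a submodular norm from $1-1/e$ to $1-1/e+\Theta(\sigma\ln\frac1\sigma)$ as $\sigma\to0$. This holds for cardinality constraints and for general matroids. In the cardinality case, Greedy already attains the optimal leading constant. It remains open to determine that constant for matroids, and to decide whether Greedy needs dithering to reach the same rate under surface noise.
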